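\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\Hneq}{\mathcal{H}_{\mathrm{neq}}}
\newcommand{\sneq}{s_{\mathrm{neq}}}
\newcommand{\tauB}{\tau_{\mathrm{B}}}
\newcommand{\hH}{\hat H}
\newcommand{\hP}{\hat P}
\newcommand{\hV}{\hat V}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\pf}[1]{\par\bigskip\noindent{\em #1:}\ }
\newcommand{\qedm}{\hfill$\blacksquare$\par\bigskip}
\newcommand{\newremark}{\par\smallskip\noindent}

\begin{document}

\noindent
{\bf\large The time spent out of equilibrium by a macroscopic quantum system: a universal lower bound attained by random subspaces and spectra}
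\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Goldstein, Hara and Tasaki proved that, if the nonequilibrium subspace of a $D$-dimensional energy shell is small and random, no initial state spends more than a bounded number of Boltzmann times $\tauB$ out of equilibrium. Their theorem concerns time intervals shorter than $D^{1/5}\tauB$. We determine, up to a factor $e^{o(D)}$, the longest interval on which such a statement can hold.

Fix $\ep\in(0,1)$, and say that a state is out of equilibrium if its weight in the nonequilibrium subspace is at least $\ep$. For every Hamiltonian, every subspace of large dimension and every time interval, some initial state is out of equilibrium for a fraction at least $e^{-(s_*(\ep)+o(1))D}$ of the interval. The exponent $s_*(\ep)$ is given by an explicit mean-field formula, and behaves as $\ep/\log(1/\ep)$ for small $\ep$.

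A random subspace of dimension $o(D)$ attains this exponent, provided that the energy levels are slightly randomized and obey the usual bound on the density of states. For each $r<s_*(\ep)$, with high probability, every initial state then spends at most $C(\ep,r)\,\tauB$ out of equilibrium up to the time $e^{rD}\tauB$. For randomized levels we also find the exponent of an arbitrary fixed subspace of dimension $o(D)$. The proof adapts an argument from the list decoding of random linear codes.
\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In the approach to thermalization that goes back to von Neumann \cite{vN,GLMTZ}, an isolated macroscopic system is described by an energy shell $\calH$ of dimension $D$ and a nonequilibrium subspace $\Hneq\subset\calH$ of dimension $d\ll D$. Both dimensions are exponentially large in the volume. The aim is to show that every initial state has a small weight in $\Hneq$ at most times.

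Goldstein, Hara and Tasaki \cite{GHT,GHTshort} proved a strong finite-time statement of this kind for a randomly drawn $\Hneq$. For every initial state, the time integral of the weight in $\Hneq$ is at most about one Boltzmann time $\tauB=h/(k_{\mathrm B}T)$. The weight therefore exceeds $\ep$ for a total time of at most about $\tauB/\ep$. They proved this on time intervals $[0,\tau]$ with $\tau/\tauB$ up to small powers of $D$ and $D/d$.

The bound on the integral is necessarily false for $\tau\gg(D/d)\tauB$, because of a small stationary background weight. The bound on the total time out of equilibrium is not affected by this background. It too must fail eventually, because the dynamics is recurrent. We ask when it fails, and whether a well-chosen subspace or Hamiltonian can make it last longer than a random one.

Let $L_\ep(\tau)$ be the largest total time in $[0,\tau]$ during which the weight in $\Hneq$ can be at least $\ep$, over all initial states. We find an explicit function $s_*(\ep)>0$ with the following two properties. First, for {\em every} Hamiltonian and {\em every} subspace,
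\begin{equation}
L_\ep(\tau)\ge\tau\,e^{-(s_*(\ep)+o(1))D},
\end{equation}
where $o(1)\to0$ as $d\to\infty$. Second, suppose that $\Hneq$ is random with $d\ll D$, and that the energy levels are random and obey the bound on the density of states used in \cite{GHT}. An exponentially small random shift of given levels provides enough randomness. Then, for any fixed $\gamma>0$, with probability close to one,
\begin{equation}
L_\ep(\tau)\le C(\ep,\gamma)\,\tauB+\tau\,e^{-(s_*(\ep)-\gamma)D}\qquad\text{for all }\tau>0 .
\end{equation}
There is thus a sharp transition at $\tau=e^{s_*(\ep)D}\tauB$, a time doubly exponential in the volume. No system with large $d$ has a larger exponent. The constant $C(\ep,\gamma)$ does not depend on the size of the system, but it is much larger than the constant $1/\ep$ obtained in \cite{GHT} for short intervals.

\bigskip
Finite-time equilibration has been studied in many works, including \cite{SF,GHT13,Mal}. Times exponential in $D$ are familiar from the study of recurrence \cite{Peres,CV}, where three works are especially close to ours. Riddell, Pagliaroli and Alhambra \cite{RPA} bounded the fraction of an infinite time interval on which an expectation value deviates from its mean. Their bound assumes a generic spectrum, and is exponentially small in the square root of the effective dimension of the initial state. Kotowski and Oszmaniec \cite{KO} bounded the first return time of any state from above. They also gave a lower bound of the same form, for small return radius, when the levels are independent and the initial state is the uniform superposition. Cao and Kurchan \cite{CK} treated the phases $e^{-iE_\alpha t/\hbar}$ as XY spins, and computed from a mean-field model the large deviation function for the return probability of a given state. On heuristic and numerical grounds they predicted that a fluctuation with rate $s$ first appears at the time $e^{sD}$.

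We use the same picture of XY spins. What is added here is a proof of a sharp transition at finite times, uniformly over all initial states, together with the exact exponent and its optimality among all subspaces. Uniformity changes the answer. For small $\ep$, the exponent $s_*(\ep)$ is smaller by a factor $\log(1/\ep)$ than that of an initial state fixed in advance.

From a mathematical point of view, we treat the orbit $t\mapsto(E_\alpha t/\hbar)_{\alpha=1,\ldots,D}$ on the torus as a linear code. The initial state then plays the role of the received word, and $L_\ep(\tau)$ that of the list size. The averaging in \eqref{e:Lp} below is the standard converse argument of list decoding \cite{Elias}. Our upper bound follows the idea of Zyablov and Pinsker \cite{ZP} (see also \cite{LS}) that a long list contains many independent codewords. We obtain a substitute for linear independence from the Plancherel theorem, and this is where the Boltzmann time enters.

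%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results and their implications}

\subsection{Setting and background}

Let $\psi_1,\ldots,\psi_D$ be an orthonormal basis of $\calH$ with $\hH\psi_\alpha=E_\alpha\psi_\alpha$. For $\xi\in\calH$ we write $\xi_\alpha=\langle\psi_\alpha,\xi\rangle$. A state is a unit vector $\ph\in\calH$, and it evolves as $\ph(t)=e^{-i\hH t/\hbar}\ph$. Let $\hP$ be the orthogonal projection onto a subspace $\Hneq$ of dimension $d\ge1$. For $\ep\in(0,1)$ we set
\begin{equation}
\calB_\ph(\tau):=\bigl\{t\in[0,\tau]\,:\,\|\hP\ph(t)\|^2\ge\ep\bigr\},\qquad
L_\ep(\tau):=\sup_{\|\ph\|=1}|\calB_\ph(\tau)|,
\end{equation}
where $|\cdot|$ is the Lebesgue measure. Since $\ph(t)$ is itself an allowed initial state, $L_\ep$ is subadditive. It is also nondecreasing, so that
\begin{equation}
L_\ep(\tau)\le\Bigl(1+\frac{\tau}{\tau_0}\Bigr)L_\ep(\tau_0)\qquad(\tau,\tau_0>0).
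\label{e:sub}
\end{equation}

By a random subspace we mean the image of a fixed $d$-dimensional subspace under a Haar distributed unitary. We recall the result of \cite{GHT} for comparison; it is not used in our proofs. Let $\beta=1/(k_{\mathrm B}T)$ and $\tauB=h\beta$. Let $\rho(E)$ be the density of states smoothed on the scale $\eta=D^{-\kappa}/\beta$, where $0<\kappa<1$, and assume that $\rho\le\beta D$. If $\Hneq$ is random, $D$ is large and $d$ is sufficiently small compared with $D$, then with probability close to one
\begin{equation}
\int_0^\tau dt\,\|\hP\ph(t)\|^2\le(1+o(1))\,\tauB
\quad\text{for all $\ph$ and }\ \frac{\tau}{\tauB}\le\min\Bigl\{D^{\kappa/5},\Bigl(\frac Dd\Bigr)^{1/4}\Bigr\}.
\label{e:GHT}
\end{equation}
In this range $L_\ep(\tau)\le(1+o(1))\tauB/\ep$. The average of the integral in \eqref{e:GHT} over an orthonormal basis of initial states is $\tau d/D$. A bound on this integral therefore cannot give $L_\ep(\tau)=O(\tauB)$ once $\tau\gg(D/d)\tauB$.

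\subsection{Assumptions and main results}

We first define the exponents. For $x,y\ge0$ and $0\le m<1$, let
\begin{gather}
\Lambda(x):=\log\int_0^{2\pi}\frac{d\theta}{2\pi}\,e^{x\cos\theta},\qquad
R(m):=\sup_{x\ge0}\{xm-\Lambda(x)\},\\
\Phi(y):=\max_{0\le m<1}\{ym^2-R(m)\}.
\end{gather}
Thus $R(m)$ is the entropy cost of giving an XY spin the magnetization $m$. For a random variable $Y\ge0$ with $\Av[Y]=1$, let
\begin{equation}
s_Y(\ep):=\inf\bigl\{\Av[R(M)]\,:\,\Av[YM^2]\ge\ep\bigr\},
\label{e:sY}
\end{equation}
where $M$ runs over the $[0,1)$-valued random variables on the same probability space.

We need two cases. When $Y$ has the exponential distribution, we write $s_Y=s_*$. By Lemma~\ref{l:var} below,
\begin{equation}
s_*(\ep)=\max_{\lambda\ge0}\Bigl\{\lambda\ep-\int_0^\infty dy\,e^{-y}\,\Phi(\lambda y)\Bigr\}>0,
\qquad
\lim_{\ep\downarrow0}\frac{s_*(\ep)}{\ep/\log(1/\ep)}=1 .
\label{e:sstar}
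\end{equation}
When $\xi$ is a unit vector and $Y=D|\xi_\alpha|^2$, with $\alpha$ uniform on $\{1,\ldots,D\}$, we write $s_Y=s_\xi$. Explicitly,
\begin{equation}
s_\xi(\ep)=\inf\Bigl\{\frac1D\sum_{\alpha=1}^DR(m_\alpha)\,:\,\sum_{\alpha=1}^D|\xi_\alpha|^2m_\alpha^2\ge\ep\Bigr\}.
\label{e:sxi}
\end{equation}
We define $\sneq(\ep)$ as the infimum of $s_\xi(\ep)$ over the unit vectors $\xi\in\Hneq$.

Our first theorem makes no assumption on the Hamiltonian, and involves no randomness.

\begin{theorem}
\label{t:lower}
For any $\ep\in(0,1)$ and $\gamma>0$ there is $d_0=d_0(\ep,\gamma)$ such that, for every $D$, every Hamiltonian and every subspace $\Hneq$ of dimension $d\ge d_0$,
\begin{equation}
L_\ep(\tau)\ge\tau\,e^{-(s_*(\ep)+\gamma)D}\qquad\text{for all }\tau>0 .
\end{equation}
\end{theorem}

For the matching upper bound we let the levels be random. We assume that $(E_1,\ldots,E_D)$ has a joint probability density, and that the average $f$ of this density over the $D!$ permutations of its arguments satisfies
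\begin{equation}
f(E_1,\ldots,E_D)\le\frac1{D!}\prod_{\alpha=1}^D\rho(E_\alpha),
\qquad\int dE\,\rho(E)=D,\qquad 0\le\rho\le\beta D,
\label{e:levels}
\end{equation}
for a function $\rho$ supported in an interval of length $W$. Examples are given in Remark~1.

\begin{theorem}
\label{t:upper}
For any $\ep\in(0,1)$ and $\gamma>0$ there are constants $c,C>0$, depending only on $\ep$ and $\gamma$, with the following property. Assume \eqref{e:levels} with $\beta W\le e^{cD}$. Let $\Hneq$ be a random subspace of dimension $1\le d\le cD$, independent of the levels. Then, with probability at least $1-e^{-cD}$,
\begin{equation}
L_\ep(\tau)\le C\,\tauB+\tau\,e^{-(s_*(\ep)-\gamma)D}\qquad\text{for all }\tau>0 .
\end{equation}
\end{theorem}

The condition on $W$ is harmless, since $\beta W$ is at most of the order of the volume in a macroscopic system. The two theorems immediately give the transition.

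\begin{corollary}
\label{c:transition}
Consider a sequence of systems with levels satisfying \eqref{e:levels} and independent random subspaces, such that $d\to\infty$, $d/D\to0$ and $\log(\beta W)/D\to0$. Fix $\ep\in(0,1)$ and $r>0$, and let $\tau=e^{rD}\tauB$.

{\rm(i)} If $r<s_*(\ep)$, then $L_\ep(\tau)\le C(\ep,r)\,\tauB$ with probability tending to one.

{\rm(ii)} If $r>s_*(\ep)$, then $D^{-1}\log(L_\ep(\tau)/\tauB)\to r-s_*(\ep)$ in probability.
\end{corollary}

The method also treats a given subspace and given energy eigenstates. Only the levels are perturbed.

\begin{theorem}
\label{t:fixed}
For any $\ep\in(0,1)$ and $\gamma>0$ there are constants $c,C>0$, depending only on $\ep$ and $\gamma$, with the following property. Let $\Hneq$ be any subspace of dimension $1\le d\le cD$. Let $\eta>0$ and $E_\alpha=E^0_\alpha+\eta X_\alpha$, where the $E^0_\alpha$ are arbitrary numbers in an interval of length $e^{cD}\eta$, and the $X_\alpha$ are independent with a common density which is supported in $[-1,1]$ and bounded by $1$. Then, with probability at least $1-e^{-D}$,
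\begin{equation}
\tau\,e^{-(\sneq(\ep)+\gamma)D}\le L_\ep(\tau)\le C\,\frac h\eta+\tau\,e^{-(\sneq(\ep)-\gamma)D}\qquad\text{for all }\tau>0 .
\label{e:fixed}
\end{equation}
\end{theorem}

\noindent{\em Remarks:}\/
1. If the levels are independent with densities $\mu_\alpha$, the first inequality in \eqref{e:levels} holds with $\rho=\sum_\alpha\mu_\alpha$, as one sees by expanding the product. In particular, take fixed levels and shift them independently by $\eta X_\alpha$, where $\eta=D^{-\kappa}/\beta$ and the density of $X_\alpha$ is the smoothing kernel of \cite[Appendix~B]{GHT}. Then $\rho$ is exactly the density of states constructed there, and $\rho\le\beta D$ is the bound assumed there.

Level repulsion is also allowed. If $f=(D!)^{-1}\det[K(E_\alpha,E_{\alpha'})]$, where $K$ is the kernel of an orthogonal projection of rank $D$, Hadamard's inequality gives the first inequality in \eqref{e:levels} with $\rho(E)=K(E,E)$.
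\newremark
2. A bound on the smoothed density of states alone is not enough for Theorem~\ref{t:upper}. Rounding all levels to multiples of $\Delta=D^{-3}/\beta$ hardly changes this density, but it makes the dynamics periodic with period $h/\Delta=D^3\tauB$.
\newremark
3. The condition $d\ge d_0$ in Theorem~\ref{t:lower} cannot be dropped. Let $\Hneq$ be spanned by one vector with $|\xi_\alpha|^2=1/D$. Since $R(m)\ge m^2$, we have $\sneq(\ep)\ge\ep$, which exceeds $s_*(\ep)$ for small $\ep$. Theorem~\ref{t:fixed} then gives a counterexample.
\newremark
4. For fixed $\ep$ and small $\gamma$ our proof gives $\log C=O(\gamma^{-1}\log^2(1/\gamma))$. We have not determined the best $C$. On the short intervals covered by \eqref{e:GHT}, that estimate remains the better one.

\subsection{Physical implications of the theorems}

It was argued in \cite{GHT} that a typical subspace thermalizes far more quickly than a real system. Theorems~\ref{t:lower} and~\ref{t:upper} show that it is also extreme at long times. Up to the time $e^{rD}\tauB$ with $r<s_*(\ep)$, the initial relaxation and all later fluctuations together last for a time independent of the size of the system, however the initial state is prepared. No Hamiltonian and no subspace of large dimension achieve this for any $r>s_*(\ep)$. The exponent depends neither on the temperature nor on the shape of the density of states.

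The states that violate the bound first are special. If $\ph$ is fixed before the random subspace is drawn, then $\|\hP\ph(t)\|^2$ has the beta distribution with parameters $d$ and $D-d$ at each $t$. For $d=o(D)$ this gives
\begin{equation}
\Av\bigl[|\calB_\ph(\tau)|\bigr]=\tau\sum_{j=0}^{d-1}\binom{D-1}{j}\ep^j(1-\ep)^{D-1-j}=\tau\,(1-\ep)^De^{o(D)} .
\end{equation}
One might thus guess that the exponent is about $\ep$ for small $\ep$. By \eqref{e:sstar} this guess is too large by the factor $\log(1/\ep)$. The states constructed in section~\ref{s:static} do better by keeping only the unusually large energy components of a vector in $\Hneq$. Fewer phases then have to align in order to produce a fluctuation.

This also explains the exponent of a general subspace. If some unit vector in $\Hneq$ has weight at least $2\ep$ on a set of $N$ energy eigenstates, we may take $m_\alpha=2^{-1/2}$ on this set and $m_\alpha=0$ elsewhere. This gives $D\sneq(\ep)\le R(2^{-1/2})N$. Conversely, suppose that every unit vector $\xi\in\Hneq$ has weight at most $\ep/2$ on every set of $N$ eigenstates. Outside its $N$ largest components we then have $|\xi_\alpha|^2\le\ep/(2N)$. The constraint in \eqref{e:sxi} forces $\sum_\alpha m_\alpha^2\ge N$, and so $D\sneq(\ep)\ge N$.

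Thus $D\sneq(\ep)$ measures how many energy eigenstates must be superposed to get out of equilibrium. For a realistic subspace this number may be $o(D)$. In that case \eqref{e:fixed} says only that $L_\ep(\tau)\ge\tau e^{-o(D)}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminary considerations and the proofs of the theorems}

In this section we reduce the theorems to three propositions, which are proved in section~\ref{s:props}. We use the following lemma, proved in Appendix~\ref{a:var}.

\begin{lemma}
\label{l:var}
{\rm(i)} The function $R$ is increasing, $R'$ is the inverse function of $\Lambda'$, and $R(m)\ge m^2$. The function $\Phi$ is convex and $1$-Lipschitz, and
\begin{equation}
\Lambda(2x\sqrt y)\le x^2+\Phi(y)\qquad(x,y\ge0).
\label{e:LamPhi}
\end{equation}

{\rm(ii)} The infimum in \eqref{e:sY} is attained by a function $M=m(Y)$. One has $0<s_Y(\ep)\le R(\sqrt\ep)$ and
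\begin{equation}
s_Y(\ep)=\max_{\lambda\ge0}\bigl\{\lambda\ep-\Av[\Phi(\lambda Y)]\bigr\}.
\label{e:dual}
\end{equation}

{\rm(iii)} On each compact subinterval of $(0,1)$ the functions $s_Y$ have a common Lipschitz constant. This is then also a Lipschitz constant of $\sneq$, for every subspace.

{\rm(iv)} The limit in \eqref{e:sstar} holds.
\end{lemma}

For $\theta\in(\mathbb R/2\pi\mathbb Z)^D$ define the unitary $\hV_\theta$ by $\hV_\theta\psi_\alpha=e^{-i\theta_\alpha}\psi_\alpha$. We write $\prob_\theta$ and $\Av_\theta$ for the probability and the expectation when $\theta$ is uniformly distributed. The central quantity is
\begin{equation}
p(\ep):=\sup_{\|\ph\|=1}\prob_\theta\bigl[\|\hP\hV_\theta\ph\|^2\ge\ep\bigr].
\end{equation}
It is positive, and it does not depend on the energy levels.

For each fixed $t$, the operator $e^{-i\hH t/\hbar}\hV_\theta$ has the same distribution as $\hV_\theta$. Fubini's theorem gives $\Av_\theta[|\calB_{\hV_\theta\ph}(\tau)|]=\tau\,\prob_\theta[\|\hP\hV_\theta\ph\|^2\ge\ep]$. Hence, for arbitrary levels,
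\begin{equation}
L_\ep(\tau)\ge\tau\,p(\ep).
\label{e:Lp}
\end{equation}
The first proposition is a converse of \eqref{e:Lp} for random levels.

\begin{proposition}
\label{p:dyn}
For $0<\ep'<\ep<1$ and $\gamma>0$ there is $C=C(\ep,\ep',\gamma)$ with the following property. Let $\Hneq$ be any fixed subspace. Let $E_\alpha=a_\alpha+Z_\alpha$, where the $a_\alpha$ are constants and the $Z_\alpha$ are independent with a common density $\mu\le b$. Suppose that all $E_\alpha$ lie in a fixed interval of length $W$. Then, with probability at least $1-e^{-2D}$,
\begin{equation}
L_\ep(\tau)\le C\bigl\{hb+bW\,e^{\gamma D}p(\ep')\,\tau\bigr\}\qquad\text{for all }\tau>0 .
\label{e:dyn}
\end{equation}
\end{proposition}

The second proposition evaluates $p(\ep)$.

\begin{proposition}
\label{p:static}
For $\ep\in(0,1)$ and $\gamma>0$ there is $c=c(\ep,\gamma)>0$ such that the following hold for every subspace $\Hneq$.

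{\rm(a)} If $D\ge1/c$, then $p(\ep)\ge e^{-(\sneq(\ep)+\gamma)D}$.

{\rm(b)} If $d\le cD$, then $p(\ep)\le e^{-(\sneq(\ep)-\gamma)D}$.
\end{proposition}

The third says that a random subspace nearly maximizes $\sneq(\ep)$.

\begin{proposition}
\label{p:ext}
For $\ep\in(0,1)$ and $\gamma>0$ there is $c=c(\ep,\gamma)>0$ such that the following hold.

{\rm(a)} Every subspace of dimension $d\ge1/c$ satisfies $\sneq(\ep)\le s_*(\ep)+\gamma$.

{\rm(b)} A random subspace of dimension $1\le d\le cD$ satisfies $\sneq(\ep)\ge s_*(\ep)-\gamma$ with probability at least $1-e^{-cD}$.
\end{proposition}

Note that $1\le d\le cD$ implies $D\ge1/c$. By decreasing $c$ we may therefore always assume that $D$ is large.

\pf{Proof of Theorem~\ref{t:lower}, assuming the propositions}
Combine \eqref{e:Lp} with Propositions~\ref{p:static}(a) and~\ref{p:ext}(a), each with $\gamma/2$ in place of $\gamma$. Both apply when $d_0$ is large, because $D\ge d\ge d_0$.
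\qedm

\pf{Proof of Theorems~\ref{t:upper} and~\ref{t:fixed}, assuming the propositions}
By Lemma~\ref{l:var}(iii) there is $\ep'\in(0,\ep)$, depending only on $\ep$ and $\gamma$, such that $\sneq(\ep')\ge\sneq(\ep)-\gamma/5$ for every subspace. For small $c$, Proposition~\ref{p:static}(b) gives $p(\ep')\le e^{-(\sneq(\ep)-2\gamma/5)D}$.

Consider levels as in Proposition~\ref{p:dyn} with $bW\le3e^{cD}$, and apply that proposition with $\gamma/5$. For small $c$ we have $CbW\le e^{\gamma D/5}$. Hence, for each fixed subspace with $d\le cD$, with probability at least $1-e^{-2D}$,
\begin{equation}
L_\ep(\tau)\le C\,hb+\tau\,e^{-(\sneq(\ep)-4\gamma/5)D}\qquad\text{for all }\tau>0 .
\label{e:common}
\end{equation}

Taking $b=1/\eta$ and $W=(e^{cD}+2)\eta$ gives the upper bound in Theorem~\ref{t:fixed}. The lower bound follows from \eqref{e:Lp} and Proposition~\ref{p:static}(a).

For Theorem~\ref{t:upper} take $b=\beta$, so that $hb=\tauB$. Let $Q(E_1,\ldots,E_D)$ be the probability, over the random subspace, that \eqref{e:common} fails for the given levels. Permuting the levels and the coordinates of the subspace in the same way changes neither $L_\ep$ nor $\sneq$. Since the distribution of the subspace is invariant, $Q$ is a symmetric function. Therefore \eqref{e:levels} gives
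\begin{equation}
\Av[Q]=\int Q\,f\le\frac{D^D}{D!}\int Q\,\prod_{\alpha=1}^D\frac{\rho(E_\alpha)}D\le e^D\,e^{-2D}.
\end{equation}
In the last step we used \eqref{e:common} for independent levels with the density $\rho/D\le\beta$, together with Fubini's theorem.

Finally, Proposition~\ref{p:ext}(b) gives $\sneq(\ep)\ge s_*(\ep)-\gamma/5$ outside an event of probability at most $e^{-c'D}$, with $c'=c'(\ep,\gamma)>0$. For small $c$ we have $e^{-D}+e^{-c'D}\le e^{-cD}$.
\qedm

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the main propositions}
\label{s:props}

We use three standard facts, (F1)--(F3), which are stated in Appendix~\ref{a:facts}.

\subsection{Proof of Proposition~\ref{p:dyn}}

If the phases at $k$ different times were independent and uniform, a given state would be out of equilibrium at all of these times with probability at most $p(\ep)^k$. For a large constant $k$, this would pay for a union bound over all initial states. The phases are not independent for all choices of the times, as an arithmetic progression shows. We shall see that every set of times of sufficiently large measure contains $k$ times at which they are independent enough.

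We use units in which $\hbar=1$ and $h=2\pi$. Set
\begin{equation}
\delta:=\frac{\sqrt\ep-\sqrt{\ep'}}3,\quad
n:=\Bigl\lceil\frac4{\delta^2}\Bigr\rceil,\quad
k:=\Bigl\lceil\frac{2+\log(18/\delta^2)}\gamma\Bigr\rceil,\quad
C_0:=(2n)^{2k}.
\label{e:const}
\end{equation}

\subsubsection{Selection of the times}

Let $\tilde\mu(u):=\Av[e^{iuZ_1}]$. Let $\mathcal L$ be the set of nonzero $\ell\in\mathbb Z^k$ with $|\ell_j|<n$ for all $j$. We call $\mathbf t=(t_1,\ldots,t_k)\in\mathbb R^k$ {\em nonresonant} if
\begin{equation}
\sum_{\ell\in\mathcal L}|\tilde\mu(\ell\cdot\mathbf t)|\le1 .
\label{e:nonres}
\end{equation}
This notion depends on $\mu$, but not on the realization of the levels.

\begin{lemma}
\label{l:select}
If $B\subset\mathbb R$ is measurable and $C_0hb\le|B|<\infty$, then $B^k$ contains a nonresonant point.
\end{lemma}

\pf{Proof}
The Plancherel theorem gives
\begin{equation}
\int du\,|\tilde\mu(u)|^2=2\pi\int dE\,\mu(E)^2\le hb .
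\end{equation}
Draw $t_1,\ldots,t_k$ independently and uniformly from $B$. Given $\ell\in\mathcal L$, choose $j$ with $\ell_j\ne0$ and integrate over $t_j$ first. This yields
\begin{equation}
\Av\bigl[|\tilde\mu(\ell\cdot\mathbf t)|^2\bigr]\le\frac{hb}{|\ell_j|\,|B|}\le\frac1{C_0}.
\end{equation}
By the Schwarz inequality, each term in \eqref{e:nonres} has mean at most $(2n)^{-k}$. There are fewer than $(2n)^k$ terms, so the mean of the sum is less than one.
\qedm

\subsubsection{Estimate for a fixed state and fixed times}

\begin{lemma}
\label{l:tuple}
For a fixed state $\ph$ and a fixed nonresonant $\mathbf t$,
\begin{equation}
\prob\Bigl[\|\hP\ph(t_j)\|\ge\sqrt{\ep'}+\delta\ \text{ for }j=1,\ldots,k\Bigr]\le2^D\bigl(2p(\ep')\bigr)^k .
\label{e:tuple}
\end{equation}
\end{lemma}

\pf{Proof}
We add a small auxiliary noise to the phases. Let $\omega^{(j)}_\alpha$, for $1\le\alpha\le D$ and $1\le j\le k$, be angles which are independent of each other and of the levels. We take their density with respect to $d\omega/2\pi$ to be the Fej\'er kernel $\sum_{|l|<n}(1-|l|/n)e^{il\omega}\ge0$. Put
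\begin{equation}
\theta^{(j)}_\alpha:=E_\alpha t_j+\omega^{(j)}_\alpha\pmod{2\pi}.
\end{equation}
Let $\mathcal A$ be the event in \eqref{e:tuple}, and let $\mathcal A'$ be the event that $\|\hP\hV_{\theta^{(j)}}\ph\|\ge\sqrt{\ep'}$ for all $j$.

For fixed $\alpha$ and $\ell\in\mathbb Z^k$ we have
\begin{equation}
\Av\Bigl[\exp\Bigl(i\sum_{j=1}^k\ell_j\theta^{(j)}_\alpha\Bigr)\Bigr]
=e^{ia_\alpha\ell\cdot\mathbf t}\,\tilde\mu(\ell\cdot\mathbf t)\prod_{j=1}^k\max\Bigl\{1-\frac{|\ell_j|}n,0\Bigr\}.
\end{equation}
The density of $(\theta^{(1)}_\alpha,\ldots,\theta^{(k)}_\alpha)$ with respect to the uniform probability measure is thus a trigonometric polynomial, and by \eqref{e:nonres} it is at most $2$. These vectors are independent for different $\alpha$, so the whole array $(\theta^{(j)}_\alpha)$ has density at most $2^D$. Under the uniform measure $\theta^{(1)},\ldots,\theta^{(k)}$ are independent. Therefore
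\begin{equation}
\prob[\mathcal A']\le2^D\,p(\ep')^k .
\label{e:Aprime}
\end{equation}

Now condition on the levels. We have $\hV_{\theta^{(j)}}\ph=\hV_{\omega^{(j)}}\ph(t_j)$ and $\Av[\cos\omega^{(j)}_\alpha]=1-1/n$. The conditional mean of $\|\hV_{\theta^{(j)}}\ph-\ph(t_j)\|^2$ is hence $2/n\le\delta^2/2$. By the Markov inequality, $\|\hV_{\theta^{(j)}}\ph-\ph(t_j)\|\le\delta$ with conditional probability at least $1/2$. These $k$ events are conditionally independent, and together with $\mathcal A$ they imply $\mathcal A'$. Thus $\prob[\mathcal A']\ge2^{-k}\,\prob[\mathcal A]$, and \eqref{e:Aprime} gives the claim.
\qedm

\subsubsection{The union over states and times}

\pf{Proof of Proposition~\ref{p:dyn}}
Let $N:=\lfloor e^{-\gamma D}/(2p(\ep'))\rfloor$. Note that $bW\ge1$, because $\mu$ is a probability density. If $N=0$, then \eqref{e:dyn} follows from $L_\ep(\tau)\le\tau$ for any $C\ge2$. We may thus assume $N\ge1$, in which case
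\begin{equation}
\frac{e^{-\gamma D}}{4p(\ep')}\le N\le\frac{e^{-\gamma D}}{2p(\ep')}.
\label{e:N}
\end{equation}

Set $\tau_0:=N\delta/W$, and divide $[0,\tau_0]^k$ into $N^k$ cubes of side $\delta/W$. From each cube that contains a nonresonant point, select one such point. Also fix a $\delta$-net of the unit sphere of $\calH$ with at most $(3/\delta)^{2D}$ elements, using (F1). These choices are deterministic.

By Lemma~\ref{l:tuple}, \eqref{e:N} and \eqref{e:const}, the probability that the event in \eqref{e:tuple} occurs for some selected point and some state in the net is at most
\begin{equation}
\Bigl(\frac3\delta\Bigr)^{2D}2^D\bigl(2Np(\ep')\bigr)^k\le\Bigl(\frac{18}{\delta^2}\Bigr)^De^{-k\gamma D}\le e^{-2D}.
\end{equation}
Assume from now on that none of these events occurs.

Suppose that $|\calB_\ph(\tau_0)|\ge C_0hb$ for some state $\ph$. By Lemma~\ref{l:select} there is a nonresonant $\mathbf t\in\calB_\ph(\tau_0)^k$. Let $\mathbf t'$ be the point selected from its cube, and let $\ph'$ be a state in the net with $\|\ph-\ph'\|\le\delta$. The function $t\mapsto\|\hP\ph(t)\|$ is $W$-Lipschitz, as one sees by subtracting a constant from $\hH$ to make $\|\hH\|\le W$. Hence, for all $j$,
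\begin{equation}
\|\hP\ph'(t'_j)\|\ge\|\hP\ph(t_j)\|-2\delta\ge\sqrt\ep-2\delta=\sqrt{\ep'}+\delta .
\end{equation}
This is one of the excluded events. We conclude that $L_\ep(\tau_0)\le C_0hb$. Now \eqref{e:sub} and \eqref{e:N} give \eqref{e:dyn} with $C=8\pi C_0/\delta$.
\qedm

\subsection{Proof of Proposition~\ref{p:static}}
\label{s:static}

For unit vectors $\xi\in\Hneq$ and $\ph\in\calH$, we consider the random variable
\begin{equation}
X:=\mathrm{Re}\,\langle\xi,\hV_\theta\ph\rangle\le\|\hP\hV_\theta\ph\|\le1 .
\label{e:X}
\end{equation}

\subsubsection{Construction of the initial state}

\pf{Proof of (a)}
By Lemma~\ref{l:var}(iii) we can choose $a=a(\ep,\gamma)\in(0,1)$ such that $\ep_1:=\ep/a^4<1$ and $s_Y(\ep_1)\le s_Y(\ep)+\gamma/4$ for all $Y$. Take a unit vector $\xi\in\Hneq$ with $s_\xi(\ep)\le\sneq(\ep)+\gamma/4$. Let $(m_\alpha)$ be $a$ times a minimizer for $s_\xi(\ep_1)$. Then $m_\alpha\le a$, and
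\begin{equation}
\sum_\alpha R(m_\alpha)\le\Bigl(\sneq(\ep)+\frac\gamma2\Bigr)D,\qquad
A:=\Bigl(\sum_\alpha|\xi_\alpha|^2m_\alpha^2\Bigr)^{1/2}\ge\frac{\sqrt\ep}a .
\label{e:mA}
\end{equation}
Define a state by $\ph_\alpha:=m_\alpha\xi_\alpha/A$. For this state $X=A^{-1}\sum_\alpha|\xi_\alpha|^2m_\alpha\cos\theta_\alpha$.

Let $x_\alpha:=R'(m_\alpha)$ and $G:=\sum_\alpha\{x_\alpha\cos\theta_\alpha-\Lambda(x_\alpha)\}$. Under the probability measure $d\mathbb Q:=e^G\,d\prob_\theta$, the angles are independent and $\cos\theta_\alpha$ has mean $\Lambda'(x_\alpha)=m_\alpha$. Thus $X$ has mean $A$. Since $X\le1$, it follows that
\begin{equation}
\mathbb Q[X\ge\sqrt\ep]\ge A-\sqrt\ep\ge q:=\sqrt\ep\,(a^{-1}-1)>0 .
\end{equation}
Under $\mathbb Q$, the variable $G$ has mean $\sum_\alpha R(m_\alpha)$ and variance at most $DR'(a)^2$. By \eqref{e:mA} and the Chebyshev inequality,
\begin{equation}
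\mathbb Q\Bigl[G>\Bigl(\sneq(\ep)+\frac{3\gamma}4\Bigr)D\Bigr]\le\frac{16R'(a)^2}{\gamma^2D}\le\frac q2
\end{equation}
for large $D$. Using \eqref{e:X} and $d\prob_\theta=e^{-G}d\mathbb Q$, we get
\begin{equation}
p(\ep)\ge\prob_\theta[X\ge\sqrt\ep]\ge\frac q2\,e^{-(\sneq(\ep)+3\gamma/4)D}\ge e^{-(\sneq(\ep)+\gamma)D}
\end{equation}
for large $D$. The required size of $D$ depends only on $\ep$ and $\gamma$.
\qedm

\subsubsection{A bound for all initial states}

\pf{Proof of (b)}
Let $\xi$ and $\ph$ be as in \eqref{e:X}, and let $0<u<1$ and $\lambda\ge0$. The variable $X$ has the same distribution as $\sum_\alpha|\xi_\alpha||\ph_\alpha|\cos\theta_\alpha$. We apply \eqref{e:LamPhi} with $x=\sqrt{\lambda D}\,u|\ph_\alpha|$ and $y=\lambda D|\xi_\alpha|^2$, and obtain
\begin{equation}
\log\Av_\theta\bigl[e^{2\lambda DuX}\bigr]
=\sum_\alpha\Lambda\bigl(2\lambda Du|\xi_\alpha||\ph_\alpha|\bigr)
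\le\lambda Du^2+\sum_\alpha\Phi\bigl(\lambda D|\xi_\alpha|^2\bigr).
\end{equation}
The right-hand side does not involve $\ph$. The Markov inequality and \eqref{e:dual} now give
\begin{equation}
\prob_\theta[X\ge u]\le\inf_{\lambda\ge0}\exp\Bigl[-\lambda Du^2+\sum_\alpha\Phi\bigl(\lambda D|\xi_\alpha|^2\bigr)\Bigr]=e^{-Ds_\xi(u^2)} .
\end{equation}

Take $\delta\in(0,1)$ and a $\delta$-net of the unit sphere of $\Hneq$ as in (F1). Suppose that $\|\hP\hV_\theta\ph\|\ge\sqrt\ep$. An element $\xi$ of the net within distance $\delta$ of $\hP\hV_\theta\ph/\|\hP\hV_\theta\ph\|$ then has $X\ge(1-\delta)\sqrt\ep$. Therefore
\begin{equation}
p(\ep)\le\Bigl(\frac3\delta\Bigr)^{2d}\exp\bigl[-D\,\sneq\bigl((1-\delta)^2\ep\bigr)\bigr].
\end{equation}
By Lemma~\ref{l:var}(iii) we can choose $\delta=\delta(\ep,\gamma)$ so that $\sneq((1-\delta)^2\ep)\ge\sneq(\ep)-\gamma/2$. It then suffices that $2c\log(3/\delta)\le\gamma/2$.
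\qedm

\subsection{Proof of Proposition~\ref{p:ext}}

\subsubsection{An arbitrary subspace}

We test \eqref{e:sxi} on a Gaussian vector in $\Hneq$. Its components may be strongly correlated, but the identity $\mathrm{Tr}[\hP^2]=d$ controls the total effect of the correlations.

\pf{Proof of (a)}
Choose $\ep_1\in(\ep,1)$ with $s_*(\ep_1)\le s_*(\ep)+\gamma/2$. Let $m(\cdot)$ be the minimizing function for $s_*(\ep_1)$ given by Lemma~\ref{l:var}(ii).

Let $g\in\calH$ have independent standard complex Gaussian components, and put $\zeta:=\hP g\in\Hneq$. Then $\Av[\zeta_\alpha\zeta_{\alpha'}^*]=P_{\alpha\alpha'}:=\langle\psi_\alpha,\hP\psi_{\alpha'}\rangle$. If $P_{\alpha\alpha}>0$, set $z_\alpha:=\zeta_\alpha/\sqrt{P_{\alpha\alpha}}$ and $m_\alpha:=m(|z_\alpha|^2)$. If $P_{\alpha\alpha}=0$, then $\zeta_\alpha=0$; we set $m_\alpha:=0$ and omit this index from the sums below.

Each $|z_\alpha|^2$ has the exponential distribution with mean one. The mean of $D^{-1}\sum_\alpha R(m_\alpha)$ is therefore at most $s_*(\ep_1)$, and the Markov inequality gives
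\begin{equation}
\prob\Bigl[\frac1D\sum_\alpha R(m_\alpha)>s_*(\ep)+\gamma\Bigr]\le\frac{s_*(\ep)+\gamma/2}{s_*(\ep)+\gamma}<1 .
\label{e:cost}
\end{equation}

Next let $w(z):=|z|^2\{m(|z|^2)^2-\ep\}$ and
\begin{equation}
F:=\sum_\alpha|\zeta_\alpha|^2(m_\alpha^2-\ep)=\sum_\alpha P_{\alpha\alpha}\,w(z_\alpha).
\end{equation}
Since $\sum_\alpha P_{\alpha\alpha}=d$, we have $\Av[F]\ge(\ep_1-\ep)d$. Since $|w(z)|\le|z|^2$, we have $\mathrm{Var}[w(z_\alpha)]\le2$. By (F3),
\begin{equation}
\mathrm{Var}[F]\le\sum_{\alpha,\alpha'}P_{\alpha\alpha}P_{\alpha'\alpha'}\,\frac{2|P_{\alpha\alpha'}|^2}{P_{\alpha\alpha}P_{\alpha'\alpha'}}=2\,\mathrm{Tr}[\hP^2]=2d .
\end{equation}
The Chebyshev inequality gives
\begin{equation}
\prob[F\le0]\le\frac2{(\ep_1-\ep)^2\,d}.
\label{e:gain}
\end{equation}

When $d$ exceeds a number depending only on $\ep$ and $\gamma$, the probabilities in \eqref{e:cost} and \eqref{e:gain} sum to less than one. There is then a realization with $F>0$ and $D^{-1}\sum_\alpha R(m_\alpha)\le s_*(\ep)+\gamma$. For this realization $\zeta\ne0$, and $(m_\alpha)$ satisfies the constraint in \eqref{e:sxi} for $\xi=\zeta/\|\zeta\|$. Hence $\sneq(\ep)\le s_*(\ep)+\gamma$.
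\qedm

\subsubsection{A random subspace}

\pf{Proof of (b)}
Let $Y$ be exponential with mean one, and let $\lambda>0$ attain the maximum in \eqref{e:sstar}. For a unit vector $\xi$ put $\Gamma(\xi):=D^{-1}\sum_\alpha\Phi(\lambda D|\xi_\alpha|^2)$. By \eqref{e:dual} we have $s_\xi(\ep)\ge\lambda\ep-\Gamma(\xi)$. It is thus enough to show that
\begin{equation}
\Gamma(\xi)\le\Av[\Phi(\lambda Y)]+\gamma\qquad\text{for all unit vectors }\xi\in\Hneq .
\label{e:Gamma}
\end{equation}

Since $\Phi$ is $1$-Lipschitz, the Schwarz inequality gives
\begin{equation}
|\Gamma(\xi)-\Gamma(\xi')|\le\lambda\sum_\alpha\bigl||\xi_\alpha|^2-|\xi'_\alpha|^2\bigr|\le2\lambda\|\xi-\xi'\| .
\label{e:Lip}
\end{equation}
A uniformly distributed unit vector in $\calH$ can be written as $\xi=g/\|g\|$, with $g$ as above. The norm $\|g\|$ is independent of $\xi$, so that $\Av[\,|g_\alpha|^2\,|\,\xi\,]=D|\xi_\alpha|^2$. As $\Phi$ is convex, Jensen's inequality gives $\Av[\Gamma(\xi)]\le\Av[\Phi(\lambda Y)]$.

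Let $\delta:=\min\{1,\gamma/(4\lambda)\}$. Take a $\delta$-net of the unit sphere of a fixed $d$-dimensional subspace as in (F1), and apply the Haar unitary to it. We obtain a $\delta$-net of the unit sphere of $\Hneq$, each point of which is uniformly distributed on the unit sphere of $\calH$. By (F2), all these points satisfy $\Gamma\le\Av[\Phi(\lambda Y)]+\gamma/2$, except with probability at most
\begin{equation}
2\Bigl(\frac3\delta\Bigr)^{2d}\exp\Bigl[-\frac{c_0\gamma^2}{16\lambda^2}D\Bigr].
\end{equation}
This is at most $e^{-cD}$ if $1\le d\le cD$ and $c$ is small. Outside the exceptional event, \eqref{e:Lip} gives \eqref{e:Gamma}.
\qedm

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{On the variational problem}
\label{a:var}

\pf{Proof of Lemma~\ref{l:var}}
(i) The derivatives $\Lambda'(x)$ and $\Lambda''(x)$ are the mean and the variance of $\cos\theta$ under the measure $e^{x\cos\theta-\Lambda(x)}d\theta/2\pi$. Thus $\Lambda'$ is an increasing bijection from $[0,\infty)$ onto $[0,1)$. By Legendre duality, $R(0)=0$, $R'=(\Lambda')^{-1}$, and $\Lambda(x)=\max_m\{xm-R(m)\}$.

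The function $e^{\Lambda}$ is the modified Bessel function $I_0$. It has the product representation $I_0(x)=\prod_{l\ge1}(1+x^2/j_l^2)$, where the $j_l$ are the positive zeros of the Bessel function $J_0$ \cite[\S15.41]{Watson}. Hence $\Lambda'(x)/x=\sum_l2/(j_l^2+x^2)$ decreases strictly, from $\Lambda''(0)=1/2$ to $0$. The derivative of $v\mapsto R(\sqrt v)$ equals $x/(2\Lambda'(x))$ at $x=R'(\sqrt v)$. It therefore increases continuously and strictly from $1$ to $\infty$ on $[0,1)$.

It follows that $R(m)\ge m^2$, and that $R(m)/m^2\to1$ as $m\downarrow0$. It also follows that $ym^2-R(m)$ has a unique maximizer $\bar m(y)$. This maximizer is continuous in $y$, vanishes for $y\le1$, and tends to $1$ as $y\to\infty$. It solves the self-consistency equation $m=\Lambda'(2ym)$ of the mean-field XY model.

The function $\Phi$ is a maximum of affine functions with slopes in $[0,1)$, so it is convex and $1$-Lipschitz. Finally, $2x\sqrt y\,m-R(m)\le x^2+ym^2-R(m)$, and maximizing over $m$ gives \eqref{e:LamPhi}.

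\smallskip
(ii) If $M$ satisfies the constraint in \eqref{e:sY} and $\lambda\ge0$, then
\begin{equation}
\Av[R(M)]\ge\Av[\lambda YM^2-\Phi(\lambda Y)]\ge\lambda\ep-\Av[\Phi(\lambda Y)].
\label{e:weak}
\end{equation}
By dominated convergence, $\lambda\mapsto\Av[Y\bar m(\lambda Y)^2]$ is continuous, vanishes at $0$, and tends to $1$ as $\lambda\to\infty$. Choose $\lambda>0$ at which it equals $\ep$. For $M=\bar m(\lambda Y)$, both inequalities in \eqref{e:weak} are equalities. This proves \eqref{e:dual} and shows that $M$ is a minimizer. Since $M$ is not almost surely zero, $s_Y(\ep)>0$. The constant $M=\sqrt\ep$ gives $s_Y(\ep)\le R(\sqrt\ep)$.

\smallskip
(iii) By \eqref{e:dual}, $s_Y$ is convex, nonnegative and nondecreasing. For $0<a<a'<1$, its slopes on $(0,a]$ are therefore at most $s_Y(a')/(a'-a)\le R(\sqrt{a'})/(a'-a)$.

\smallskip
(iv) Let $Y$ be exponential with mean one, and let $l:=\log(1/\ep)>1$. From $R(m)\ge m^2$ we get $\Phi(y)\le\max\{y-1,0\}$, and so $\Av[\Phi(\lambda Y)]\le\lambda e^{-1/\lambda}$. We use this in \eqref{e:dual} with $\lambda=1/(l+\log l)$. For an upper bound, take $M=(1+l)^{-1/2}$ when $Y\ge l$ and $M=0$ otherwise. Then $\Av[YM^2]=\ep$. Together these give
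\begin{equation}
\frac{\ep\,(1-1/l)}{l+\log l}\le s_*(\ep)\le\ep\,R\bigl((1+l)^{-1/2}\bigr).
\end{equation}
Both sides are $(1+o(1))\,\ep/l$ as $\ep\downarrow0$.
\qedm

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Some standard facts from probability}
\label{a:facts}

\noindent
(F1) For $0<\delta\le1$, the unit sphere of $\mathbb C^n$ has a $\delta$-net with at most $(3/\delta)^{2n}$ elements. Here a $\delta$-net is a subset of the sphere such that every point of the sphere is within distance $\delta$ of it. See \cite[Corollary~4.2.13]{Ver}.

\medskip\noindent
(F2) There is an absolute constant $c_0>0$ such that, if $\xi$ is uniform on the unit sphere of $\mathbb C^D$ and $\Gamma$ is a real $K$-Lipschitz function on this sphere, then
\begin{equation}
\prob\bigl[\Gamma(\xi)\ge\Av[\Gamma(\xi)]+u\bigr]\le2e^{-c_0Du^2/K^2}\qquad(u>0).
\end{equation}
See \cite[Theorem~5.1.4]{Ver}.

\medskip\noindent
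(F3) Let $z,z'$ be jointly circular complex Gaussian variables with $\Av[|z|^2]=\Av[|z'|^2]=1$. Let $w$ be a real function of $|z|$ with $\Av[w(z)^2]<\infty$. Then
\begin{equation}
0\le\mathrm{Cov}[w(z),w(z')]\le\bigl|\Av[z^*z']\bigr|^2\,\mathrm{Var}[w(z)].
\label{e:Mehler}
\end{equation}
To see this, multiply $z'$ by a phase so that $r:=\Av[z^*z']\in[0,1]$; this does not change $w(z')$. Regard $z$ and $z'$ as Gaussian vectors in $\mathbb R^2$ with correlation $r$. Mehler's formula \cite[Chapter~4]{Janson} states that the covariance equals $\sum_{j\ge1}r^j\,\Av[w_j(z)^2]$, where $w_j$ is the part of degree $j$ in the Hermite expansion of $w$. Since $w$ is even, $w_1=0$, and \eqref{e:Mehler} follows.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
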